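# Multi-period extreme conditional quantiles in nonparametric AR-ARCH models: the sample record as the limit of estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-at-Risk is required over several days, but the theory of estimators that combine nonparametric filtering with extreme value methods concerns one day. We determine how far into the tail the $T$-period conditional Value-at-Risk can be estimated from $n$ observations. The setting is a stationary nonparametric AR-ARCH process of known order. We assume Lipschitz coefficients, a scale function comparable to $1+|x|$, a regular Pareto-type innovation density of any index $\alpha>0$, and a drift condition.

For all horizons $2\le T\le n^{o(1)}$ the boundary is, on a logarithmic scale, the largest absolute return in the sample. Below it, one estimator has vanishing relative error, uniformly in the horizon and the level. Above it, no estimator is uniformly consistent. If the stationary law has tail index $\kappa$, then $\kappa<\alpha$. The boundary then lies at tail probability $n^{-\alpha/\kappa}$ when $T=o(\log n)$, and at $1/n$ when $T$ exceeds a large multiple of $\log n$. For the short horizons we also find the law that replaces the $\alpha$-root of time rule. Given bounds on the growth of the scale function that are compatible with stability, we obtain for these horizons the exact asymptotic minimax error beyond the boundary.

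## 1 Introduction

Capital requirements for market risk rest on a high quantile of the loss over several trading days. Two features make this Value-at-Risk (VaR) hard to estimate. It depends on the present volatility, and it lies where there are few or no observations. The usual remedy is to remove location and scale with a time series model and to extrapolate the tail of the residuals by extreme value theory.

McNeil and Frey [13] did this with a parametric filter. Mwita [15] introduced a nonparametric filter that needs no moments, the QAR-QARCH model, and argued heuristically that the resulting extreme quantile estimator is consistent. For one-period risk measures, limit theorems for such residual-based estimators have since been proved by Martins-Filho et al. [12], Girard et al. [6] and Chaouch and Bouchentouf [2].

For $T\ge2$ periods, two extreme value procedures are in use. One simulates the fitted model [13]. The other is the $\alpha$-root of time rule, which multiplies the one-period quantile by $T^{1/\alpha}$. Danielsson and de Vries [4] derive it for independent returns. It is applied to conditional quantiles by Cotter [3] and by Mwita [15, section 4.6.3], who treats location and scale as constant over the horizon.

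We know of no published result that says at which levels these procedures, or any others, can work when the dynamics are nonparametric. The difficulty is absent for one period. A large multi-period loss is built up through increasingly volatile states, so it depends on the scale function far from the present state. This paper finds the range of levels at which estimation is possible, for Markov models whose volatility grows linearly.

Several ingredients have precedents.

- Logarithmic factors in the tails of a fixed number of products or affine iterations appear in Jessen and Mikosch [10] and Hashorva and Li [9].
- Buraczewski et al. [1] study passage times of affine recursions on the logarithmic time scale, and Mikosch and Wintenberger [14] study large deviations of stationary sums.
- That volatility feedback makes the stationary tail heavier than the innovation tail goes back to Kesten [11] and Goldie [7].
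- Drees et al. [5] estimate extremal Markov dynamics when these have a limit at infinity. No such limit is assumed here.
- Our estimator combines a Markov bootstrap in the manner of Rajarshi [16] with the Pareto extrapolation of Weissman [18]. The lower bounds use Le Cam's two-point method, see Tsybakov [17].

The rest of this section defines the model and states the main result. Section 2 studies the tail of the $T$-period loss. Section 3 constructs the estimator and proves its uniform convergence. Section 4 treats levels beyond the record, and section 5 treats expected shortfall.

### 1.1 Model definition

Let $Y_t$ be the negative return and $X_t=(Y_{t-1},\dots,Y_{t-d})$, with $d$ known. We assume

$$Y_t=\mu(X_t)+\sigma(X_t)Z_t,\tag{1.1}$$

where the $Z_t$ are iid and independent of the past. In the QAR-QARCH model, $Z_t$ is normalized by quantiles, and in the AR-ARCH model by moments. The normalization plays no role below. Put $w(x)=\max(1,|x_1|,\dots,|x_d|)$ and $w_t=w(X_t)$. We write $P_x$ for the law of the process when $X_1=x$.

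**Conditions 1.1.1** *For a constant $L\ge2$:*

*(A1) $\mu$ and $\sigma$ are $L$-Lipschitz in the maximum norm, $|\mu|\le Lw$ and $w/L\le\sigma\le Lw$.*

*(A2) $Z_t$ has a positive density $f$ whose logarithm is $L$-Lipschitz. For some $\alpha,c_+,c_-\in[1/L,L]$,*

$$\Big|\log\frac{f(\pm z)}{\alpha c_\pm z^{-\alpha-1}}\Big|\le Lz^{-1/L},\qquad z\ge1 .$$

*(A3) There are $s\in[1/L,\alpha-1/L]$ and a function $V$ with $w^s\le V\le Lw^s$ such that*

$$E_xV(X_2)\le(1-1/L)V(x)+L .$$

*The function $V$ does not increase when $x_1$ is multiplied by a number in $[0,1]$.*

Let $\mathcal M_L$ be the class of these models and $\mathcal M=\bigcup_L\mathcal M_L$. The classes increase with $L$.

Student densities satisfy (A2). Condition (A3) holds for some $L$ if $E_x|Y_1|^s\le a_0+\sum_ja_j|x_j|^s$ for some $0<s<\alpha$, with $a_j\ge0$ and $a_1+\dots+a_d<1$. To see this, put $\eta=(1-a_1-\dots-a_d)/d$ and take for $V$ a multiple of

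$$1+\sum_j\{a_j+\dots+a_d+(d-j+1)\eta\}|x_j|^s .$$

Thus the ARCH(2) and AR(1)-TARCH(1) models simulated in [15] belong to $\mathcal M$ when their errors are Student with unit variance. In general, not even a finite mean is required. GARCH models with latent volatility are not covered.

The letters $c,C$ denote positive constants that depend only on $d$ and $L$, unless stated otherwise. The same applies to the constants in $\asymp$ and $O(\cdot)$. Inequalities involving $n$ are asserted for large $n$.

### 1.2 What is to be estimated

Let $S_T=Y_1+\dots+Y_T$. The $T$-period conditional VaR at tail probability $p$ is

$$VaR_T(p|x)=\inf\{u:P_x(S_T>u)\le p\}.$$

Each model has a unique stationary law, by lemma 2.3. We denote both the model and this law by $P$, and observe $(X_t,Y_t)$, $t=1,\dots,n$, under $P$. The *record* $M_n$ and its typical size $b_n$ are defined by

$$M_n=\max_{1\le t\le n}|Y_t|,\qquad \bar G(u)=P(|Y_1|>u),\qquad \bar G(b_n)=1/n .$$

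We show in (2.9) that $\log M_n/\log b_n\to1$ in probability.

**Theorem 1.1** *Let $\bar T_n\ge2$ satisfy $\log\bar T_n=o(\log n)$.*

*(i) There is an estimator, depending only on the data, $d$ and $\bar T_n$, such that for every $L$ and $\epsilon>0$*

$$\sup\Big|\frac{\widehat{VaR}_T(p|x)}{VaR_T(p|x)}-1\Big|\to0$$

*in probability, uniformly over $\mathcal M_L$. The supremum is over $w(x)\le L$, $T\le\bar T_n$ and all $p$ with $1/L\le VaR_T(p|x)\le b_n^{1-\epsilon}$.*

*(ii) Fix any $P\in\mathcal M$, $x\in\mathbf R^d$ and $\epsilon>0$. Suppose that $2\le T_n\le\bar T_n$ and $VaR^P_{T_n}(p_n|x)\ge b_n^{1+\epsilon}$. Then there are $L'$, $\zeta>0$ and models $Q_n\in\mathcal M_{L'}$ such that the total variation distance between the laws of the sample under $P$ and $Q_n$ tends to zero, while*

$$VaR^{Q_n}_{T_n}(p_n|x)\le e^{-\zeta\min(T_n,\log n)}\,VaR^{P}_{T_n}(p_n|x).$$

*Hence no estimator has vanishing relative error under both $P$ and $Q_n$.*

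Part (i) is uniform in $x$, so it also applies at the actual forecast origin $X_{n+1}$, which is tight. In terms of probability levels the result reads as follows.

**Corollary 1.1** *Let $P\in\mathcal M$ satisfy $\bar G(u)=u^{-\kappa+o(1)}$. Fix $x$ and let $p_n=n^{-\nu}$ with $\nu>0$. Then $\kappa<\alpha$, and for a constant $C_*$ and $T_n\le\bar T_n$ the following holds.*

| Horizon | The estimator in (i) is consistent if | The impossibility in (ii) holds if |
|---|---|---|
| $T_n=1$ | always | never |
| $2\le T_n=o(\log n)$ | $\nu<\alpha/\kappa$ | $\nu>\alpha/\kappa$ |
| $T_n\ge C_*\log n$ | $\nu<1$ | $\nu>1$ |

For example, take $\mu=0$, $\sigma(x)^2=1+x^2$ and unit-variance Student errors with four degrees of freedom. Then $\alpha=4$, and $\kappa=2$ is the positive root of $E|Z_1|^\kappa=1$, see [7, 11]. Without knowledge of the form of $\sigma$, the ten-day VaR can be estimated at level $n^{-\nu}$ for every $\nu<2$, and for no $\nu>2$.

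## 2 The tail of the T-period loss

In this section the model belongs to $\mathcal M_L$. We compare the tail of $S_T$ with first passage probabilities, derive the time scaling law, and locate the record.

### 2.1 First passage bounds

Let $f_x$ be the density of $Y_1$ under $P_x$. By (A2), $f(z)\asymp(1\vee|z|)^{-\alpha-1}$. With $w=w(x)$, conditions (A1) and (A2) therefore give

$$f_x(y)\asymp w^\alpha(w\vee|y|)^{-\alpha-1},\tag{2.1}$$

$$f_x(\pm y)=\alpha c_\pm\sigma(x)^\alpha y^{-\alpha-1}\exp\{O((w/y)^{1/L})\},\qquad y\ge w.\tag{2.2}$$

Let $\tau_u=\min\{t\ge1:|Y_t|>u\}$ and $H_T(u)=P_x(\tau_u\le T)$. If $u\ge w(x)$, then $w_t\le u$ on $\{\tau_u\ge t\}$, so by (2.1)

$$P_x(\tau_u=t)\asymp u^{-\alpha}E_x[w_t^\alpha;\tau_u\ge t].\tag{2.3}$$

Moreover, given $\tau_u=t$ and $Y_1,\dots,Y_{t-1}$, the *overshoot* $|Y_t|/u$ has a density $\asymp z^{-\alpha-1}$ on $z>1$.

Iterating (A3) gives $E_x|Y_t|^s\le Cw(x)^s$. Hence, for a constant $C_0\ge1$ and all $x$ and $u>0$,

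$$P_x(\tau_u\le T)\le C_0T(w(x)/u)^s.\tag{2.4}$$

**Lemma 2.1** *Let $w(x)\le L$, $T\ge1$, $1/(2L)\le u\le v$ and $0<\delta\le1$. Then*

*(a) $c(u/v)^\alpha\le H_T(v)/H_T(u)\le CT(u/v)^s$;*

*(b) $c(\delta/T)^CH_T(u)\le P_x(u<S_T\le(1+\delta)u)\le P_x(S_T>u)\le CT^\alpha H_T(u)$.*

**Proof of lemma 2.1:** (a) If $u<L$, then $H_T(u)\asymp1$, and the bounds follow from (2.1) and (2.4). Let $u\ge L$. The lower bound comes from the event that the overshoot exceeds $v/u$. For the upper bound, condition on the path up to $\tau_u\le T$. By (2.4), the conditional probability of $\tau_v\le T$ is at most $C_0T(|Y_{\tau_u}|/v)^s$. The overshoot has a bounded moment of order $s$, which gives the claim.

(b) The event $S_T>u$ implies $\tau_{u/T}\le T$. The last inequality therefore follows from (a) if $u\ge T$. If $u<T$, it follows from $H_T(u)\ge cT^{-\alpha}$.

For the first inequality, put

$$\Gamma=[(1+\delta/3)u,(1+2\delta/3)u],\qquad \eta=\frac{\delta}{4T}(2C_0T)^{-1/s}.$$

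Suppose first that $\eta u\ge L$. Choose $t\le T$ with $P_x(\tau_u=t)\ge H_T(u)/T$. On $\{\tau_u\ge t\}$ we impose three successive requirements.

1. $S_t\in\Gamma$. This places $Y_t$ in an interval of length $\delta u/3$ inside $[-3Tu,3Tu]$. By (2.1), the conditional probability is at least $c\delta T^{-\alpha-1}(w_t/u)^\alpha$.
2. The next $d$ values lie in $[-\eta u,\eta u]$. Each does so with conditional probability at least $c\eta/T$. Afterwards the state has $w\le\eta u$.
3. The following $T$ values are at most $\delta u/(4T)$ in absolute value. By (2.4), the conditional probability is at least $1/2$.

Together these give $|S_T-S_t|\le\delta u/4$, so $u<S_T\le(1+\delta)u$. The bound now follows from (2.3).

Suppose next that $\eta u<L$. By (2.4), $\tau_{L/\eta}\ge T$ with probability at least $1/2$. On that event, the last step puts $S_T$ in $\Gamma$ with conditional probability at least $c\delta(\eta/T)^{\alpha+1}$. This suffices, since $H_T(u)\le1$. □

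### 2.2 The time scaling law

Let $e_1=(1,0,\dots,0)$. For $y,u\ge1$ define

$$\lambda(y)=\alpha\,\frac{c_+\sigma(ye_1)^\alpha+c_-\sigma(-ye_1)^\alpha}{y^\alpha},\qquad\Lambda(u)=\int_1^u\lambda(y)\frac{dy}{y}.$$

The function $\lambda$ measures the response of volatility to a shock of size $y$. It need not converge. By (A1), $\lambda\asymp1$ and $\Lambda(u)\asymp\log u$.

**Lemma 2.2** *For $w(x)\le u$ and $k\ge0$ put*

$$g_k(x)=\sigma(x)^{-\alpha}E_x[\sigma(X_{k+1})^\alpha;\tau_u>k],\qquad D(x)=\Lambda(u)-\Lambda(w(x)).$$

*For every $\epsilon>0$ there is $B=B(\epsilon,d,L)$ such that, with $0^0=1$,*

$$e^{-\epsilon k}\frac{(D(x)-Bk)_+^k}{k!}\le g_k(x)\le e^{\epsilon k}\frac{(D(x)+Bk)^k}{k!}.$$

**Proof of lemma 2.2:** We use induction on $k$, starting from $g_0=1$. Write $x^y=(y,x_1,\dots,x_{d-1})$, $w=w(x)$ and $D=D(x)$. Then

$$g_{k+1}(x)=\int_{|y|\le u}g_k(x^y)\,\frac{\sigma(x^y)^\alpha}{\sigma(x)^\alpha}f_x(y)\,dy .$$

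For $|y|\ge Kw$ we have $w(x^y)=|y|$ and $\sigma(x^y)=\sigma(ye_1)(1+O(1/K))$. Fix $K$ large. By (2.2), the image under $y\mapsto|y|$ of the measure integrating $g_k$ then lies between $e^{-\epsilon}d\Lambda$ and $e^{\epsilon}d\Lambda$ on $[Kw,\infty)$. By the induction hypothesis, the contribution of $|y|\ge Kw$ lies between

$$e^{-\epsilon(k+1)}\frac{(\Lambda(u)-\Lambda(Kw)-Bk)_+^{k+1}}{(k+1)!}\quad\text{and}\quad e^{\epsilon(k+1)}\frac{(D+Bk)^{k+1}}{(k+1)!}.$$

Since $\Lambda(Kw)-\Lambda(w)\le C\log K$, the lower bound follows if $B\ge C\log K$.

For $|y|<Kw$ put $\ell=\log_+(w/w(x^y))$. Then

$$D(x^y)\le D+C_1\ell,\qquad \sigma(x^y)^\alpha/\sigma(x)^\alpha\le CK^\alpha e^{-\alpha\ell}.$$

Also $(D+Bk+C_1\ell)^k\le(D+Bk)^ke^{C_1\ell/B}$. If $B\ge\max(C_1/\alpha,CK^\alpha)$, the contribution of $|y|<Kw$ is therefore at most $Be^{\epsilon k}(D+Bk)^k/k!$. The inequality $z^{k+1}+(k+1)Bz^k\le(z+B)^{k+1}$, with $z=D+Bk$, completes the induction. □

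Take $\epsilon=1$ and use (2.3) and $k!\le k^k$. For $w(x)\le u$ and $k\ge1$ we obtain

$$P_x(\tau_u=k+1)\ge c\Big(\frac{w(x)}u\Big)^\alpha\Big(\frac{c\log(u/w(x))}{k}-C\Big)_+^k .\tag{2.5}$$

**Theorem 2.1** *Uniformly over $\mathcal M_L$ and $w(x)\le L$, as $u\to\infty$ with $T/\log u\to0$,*

$$P_x(S_T>u)=c_+\sigma(x)^\alpha u^{-\alpha}\frac{\Lambda(u)^{T-1}}{(T-1)!}\,e^{o(T)}.\tag{2.6}$$

*With the same uniformity, as $p\to0$ with $T/\log(1/p)\to0$,*

$$VaR_T(p|x)=\sigma(x)\Big(\frac{c_+}{p}\Big)^{1/\alpha}\Big\{\frac{\Lambda(p^{-1/\alpha})^{T-1}}{(T-1)!}\Big\}^{1/\alpha}e^{o(T)}.\tag{2.7}$$

**Proof of theorem 2.1:** Take any sequence of models, states, horizons and levels as in the statement. By passing to subsequences, we may assume that $T$ is constant or tends to infinity.

Let $\Psi$ be the right side of (2.6) without $e^{o(T)}$. Fix $\eta\in(0,1/2)$ and put $v=\eta u/T$, so that $\Lambda(v)\sim\Lambda(u)$. Lemma 2.2 at level $v$ gives $g_k(x)=e^{o(T)}\Lambda(u)^k/k!$, uniformly in $k<T$.

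On $\{\tau_v\ge T\}$ both $|S_{T-1}|$ and $w_T$ are at most $\eta u$. By (2.2),

$$P_x(S_T>u,\tau_v\ge T)=c_+\sigma(x)^\alpha u^{-\alpha}g_{T-1}(x)e^{O(\eta^{1/L})}=\Psi e^{o(T)+O(\eta^{1/L})}.$$

By (2.3),

$$P_x(\tau_v<T)\le Cv^{-\alpha}\sum_{k\le T-2}g_k(x)\le C\eta^{-\alpha}\frac{T^{\alpha+1}}{\log u}\,e^{o(T)}\Psi .$$

If $T\to\infty$, the last bound is at most $e^{o(T)}\Psi$. If $T$ is constant, it is $o(\Psi)$, and we let $\eta\to0$. This proves (2.6).

Let $u_0$ be the right side of (2.7) without $e^{o(T)}$, and put $u_\pm=u_0e^{\pm\epsilon T}$. The logarithm of the braces in (2.7) lies between $0$ and $T\log(e\Lambda(p^{-1/\alpha})/T)=o(\log(1/p))$. Hence $\Lambda(u_\pm)\sim\Lambda(p^{-1/\alpha})$. By (2.6), $P_x(S_T>u_\pm)=pe^{\mp\alpha\epsilon T+o(T)}$. The quantile thus lies between $u_-$ and $u_+$ eventually, for every $\epsilon>0$. □

### 2.3 The stationary law and the record

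We use Harris' theorem in the form proved by Hairer and Mattingly [8]. Suppose that a Markov kernel $\Pi$ satisfies $\Pi V\le\rho V+K$ with $\rho<1$. Suppose also that, for some $K'>2K/(1-\rho)$, all $\Pi(x,\cdot)$ with $V(x)\le K'$ dominate a common measure of mass $\eta>0$. Then $\Pi$ has a unique invariant law, and $\Pi^k(x,\cdot)$ is within $C(1+V(x))e^{-ck}$ of it in total variation. Here $c,C$ depend only on $\rho,K,K',\eta$.

**Lemma 2.3**

*(a) There is a unique stationary law $P$, and $EV(X_1)\le C$. The law of $X_{k+1}$ under $P_x$ is within $Cw(x)^se^{-ck}$ of the stationary one in total variation.*

*(b) $c(u/v)^\alpha\le\bar G(v)/\bar G(u)\le C(u/v)^s$ for $1\le u\le v$.*

*(c) $H_T(u)\le CT\bar G(u)$ for $w(x)\le L$.*

*(d) If $q=P((X_1,Y_1)\in\Gamma)\ge1/n$, then the number of $t\le n$ with $(X_t,Y_t)\in\Gamma$ has variance at most $Cnq\log n$.*

**Proof of lemma 2.3:** (a) Apply Harris' theorem to the $d$-step kernel. By (2.1), its density on $[-1,1]^d$ is bounded below when the starting point is bounded. The moment bound follows from (A3).

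(b) For $u\ge1$ we have $\bar G(u)\le P(w_1>u)\le d\bar G(u)$. On $\{w_1>u\}$, (2.1) gives $P(|Y_1|>v\mid X_1)\ge c(u/v)^\alpha$. This proves the lower bound.

For the upper bound let $F=E[V(X_1);w_1>u]$, which is finite. Stationarity, (A3) and the overshoot bound give

$$\begin{aligned}F&\le E[V(X_2);w_1>u]+E[V(X_2);w_1\le u<|Y_1|]\\&\le(1-1/L)F+Ld\bar G(u)+Cu^s\bar G(u).\end{aligned}$$

Hence $v^s\bar G(v)\le F\le Cu^s\bar G(u)$.

(c) Choose a constant $K$ with $P(w_1\le K)\ge1/2$, and let $w(x')\le K$. The densities of $(Y_1,\dots,Y_T)$ under $P_x$ and $P_{x'}$ differ only in their first $d$ factors, and these are comparable by (2.1). Averaging over $x'$ gives $H_T(u)\le CP(\tau_u\le T)\le CT\bar G(u)$.

(d) By (a), the covariance of the indicators at lag $k$ is at most $\min(q,Ce^{-ck})$ in absolute value. Sum over $k$. □

Since $\bar G(1)\ge c$, part (b) gives

$$cn^{1/\alpha}\le b_n\le Cn^{1/s}.\tag{2.8}$$

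For $1\le K\le b_n$, a union bound gives $P(M_n>Kb_n)\le CK^{-s}$. Part (d) and Chebyshev's inequality give $P(M_n\le b_n/K)\le CK^{-s}\log n$. Therefore

$$P\big(|\log(M_n/b_n)|>2L\log\log n\big)\le C/\log n .\tag{2.9}$$

### 2.4 Conclusion

For fixed $T\ge2$, the ratio $VaR_T/VaR_1$ has order $\{\log(1/p)\}^{(T-1)/\alpha}$. Throughout $\mathcal M$, the $\alpha$-root of time rule thus understates the risk by an unbounded factor as $p\to0$. The correct factor depends on the scale function at all orders of magnitude up to that of the loss.

## 3 Estimation via the conditional distribution

In this section we estimate the transition density with small relative error at all states up to nearly the record. The estimated transitions are then iterated.

### 3.1 The estimator

Let $1/h$ be an integer. For $j\ge0$, cut the shell $\{2^j\le w(x)<2^{j+1}\}$ into cubes of side $h2^j$ along the grid $h2^j\mathbf Z^d$. Assign boundary points to an adjacent cube of their shell, and call the cubes *cells*. For $x$ in shell $j$ put $r(x)=2^j$. The scaled returns are $W_t=Y_t/r(X_t)$.

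Cut $[-1/h,1/h]$ into intervals of length $h$. These intervals and the two remaining half-lines are the *bins*. For a cell $I$ and a bin $J$, let $N(I,J)$ count the $t\le n$ with $X_t\in I$ and $W_t\in J$, and let $N(I)=\sum_JN(I,J)$. Estimate the tail index by

$$\hat\alpha=\log_2\frac{\#\{t\le n:|W_t|>1/h\}}{\#\{t\le n:|W_t|>2/h\}}.$$

If this is not a finite positive number, set $\hat\alpha=1$.

For $x\in I$, let $\hat f_x$ be the density of $r(x)W$, where $W$ falls in bin $J$ with probability $N(I,J)/N(I)$. Within a bounded bin, $W$ is uniform. Within a half-line, its density is proportional to $|z|^{-\hat\alpha-1}$. If $N(I)=0$, let $W$ be uniform on $[-1,1]$.

Let $\hat P_x$ be the law of the autoregression with these transition densities. We define $\widehat{VaR}_T(p|x)$ as the corresponding quantile of $S_T$ under $\hat P_x$.

### 3.2 Uniform convergence

Put $\gamma=1/(2L)$.

**Lemma 3.1** *There is $A_0=A_0(d,L)$ with the following property. If $h\le1/\log n$ and $R=h^{A_0}b_n\ge L$, then with probability at least $1-Ch$ we have $|\hat\alpha-\alpha|\le Ch^\gamma$ and*

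$$\Big|\log\frac{\hat f_x(y)}{f_x(y)}\Big|\le Ch^\gamma\log(e+|y|)\qquad\text{for all }w(x)\le R,\ y\in\mathbf R.\tag{3.1}$$

**Proof of lemma 3.1:** *Bias.* Let $x,x'$ lie in one cell, with scale $r$. Then $\mu(x')-\mu(x)=O(hr)$ and $\sigma(x')/\sigma(x)=1+O(h)$. If $|y-y'|\le hr$, then

$$f_{x'}(y')=f_x(y)e^{O(h^\gamma)}.$$

For $|y|\le rh^{-1/2}$ this follows from the Lipschitz property of $\log f$, because the arguments of $f$ differ by $O(h^{1/2})$. For larger $|y|$ it follows from (2.2).

By (2.2), $f_x$ is also within a factor $e^{O(h^\gamma)}$ of a multiple of $|y|^{-\alpha-1}$ on each half-line $\pm y>r/h$. Consequently, the density built like $\hat f_x$, but from $\alpha$ and the true probabilities $P(W_1\in J\mid X_1\in I)$, equals $f_xe^{O(h^\gamma)}$ everywhere. Likewise,

$$P(|W_1|>1/h)/P(|W_1|>2/h)=2^\alpha e^{O(h^\gamma)},$$

and both probabilities are $\asymp h^\alpha$.

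*Cell probabilities.* By lemma 2.3(b), there is a constant $K\ge2$ such that $P(r\le w_1\le Kr)\ge\bar G(r)/2$ for all $r\ge1$. Let $I$ be a cell with scale $r$. Each of its $d$ sides contains an interval of length $hr/2$ on which $hr/2\le|y|\le2r$.

Start from $r\le w_1\le Kr$ and require $Y_1,\dots,Y_d$ to fall in these intervals, in reverse order. Along the way $hr/2\le w_t\le Kr$. By (2.1), each step has conditional probability at least $ch^{\alpha+1}$. At the end $X_{d+1}\in I$, and every bin then has conditional probability at least $ch^{\alpha+2}$.

If $I$ meets $\{w\le R\}$, then $r\le R$. By stationarity and lemma 2.3(b),

$$nP(X_1\in I,W_1\in J)\ge ch^{C_2}\,n\bar G(R)\ge ch^{C_2-sA_0},\qquad C_2=(d+1)(L+2).$$

The same lower bound holds for the means of the two counts in $\hat\alpha$.

*Sampling error.* There are at most $Ch^{-d-2}\log n$ of these counts. By lemma 2.3(d) and Chebyshev's inequality, all of them lie within a factor $1\pm h$ of their means, except with probability at most

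$$Ch^{-d-4}(\log n)^2h^{sA_0-C_2}\le Ch^{sA_0-C_2-d-6}.$$

This is at most $Ch$ if $A_0=L(C_2+d+7)$. Outside the exceptional event, $|\hat\alpha-\alpha|\le Ch^\gamma$. Replacing $\alpha$ by $\hat\alpha$ changes the logarithm of the Pareto density by $O(h^\gamma\log(e+|y|))$. This proves (3.1). □

**Theorem 3.1** *Let $A=A_0+L+1$, let $a>0$ be small enough in terms of $d$ and $L$, and let $n^{-a}\le h\le(\log n)^{-1/a}$. For $n\ge n_0(a,d,L)$ and every model in $\mathcal M_L$, the following statements hold with probability at least $1-Ch$, simultaneously for all $w(x)\le L$ and $T\le h^{-a}$.*

*(a) If $1/(2L)\le u\le2h^{A-1}b_n$, then $|\hat P_x(S_T>u)/P_x(S_T>u)-1|\le h^{\gamma/3}$.*

*(b) If $1/L\le VaR_T(p|x)\le h^Ab_n$, then $|\widehat{VaR}_T(p|x)/VaR_T(p|x)-1|\le h^a$.*

*(c) For $T=1$, the conclusion of (b) holds whenever $1/L\le VaR_1(p|x)\le\exp(h^{-a})$.*

**Proof of theorem 3.1:** By (2.8), $L\le R\le Cn^L$ if $a$ is small. We work on the event of lemma 3.1.

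(a) On $\{\tau_R>T\}$, the logarithm of the likelihood ratio of $\hat P_x$ to $P_x$ is $O(Th^\gamma\log n)=O(h^{\gamma-2a})$.

For $w(x')\le R$, (3.1) and (2.1) give

$$\int_{|y|>R}\hat f_{x'}(y)\,dy\le CR^{Ch^\gamma}(w(x')/R)^\alpha\le C\int_{|y|>R}f_{x'}(y)\,dy .$$

Summing over the values of $\tau_R$, we get $\hat P_x(\tau_R\le T)\le CH_T(R)$. Hence

$$|\hat P_x(S_T>u)-P_x(S_T>u)|\le Ch^{\gamma-2a}P_x(S_T>u)+CH_T(R).$$

Here $u/R\le2h^L$ and $s\ge1/L$. Lemma 2.1 therefore gives $H_T(R)\le CT^Ch\,P_x(S_T>u)$. This proves (a) for small $a$.

(b) Apply lemma 2.1(b) with $\delta=h^a$. For $u\ge1/(2L)$ and small $a$,

$$\frac{P_x(S_T>(1+\delta)u)}{P_x(S_T>u)}\le1-ch^{Ca}\le1-3h^{\gamma/3}.$$

Let $q=VaR_T(p|x)$. Since $S_T$ has a density, $P_x(S_T>q)=p$. Together with (a), the last display gives

$$\hat P_x(S_T>(1+\delta)q)<p<\hat P_x(S_T>q/(1+\delta)).$$

The estimated quantile thus lies between $q/(1+\delta)$ and $(1+\delta)q$.

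(c) Integrate (3.1) over $y>u$ and use (2.1). For $1/(2L)\le u\le2\exp(h^{-a})$, this bounds the relative error of $\hat P_x(Y_1>u)$ by $Ch^{\gamma-a}$. Now repeat the proof of (b). □

**Proof of theorem 1.1(i):** Choose $h$ so that

$$\log(1/h)\sim\{\log n\cdot\log(\bar T_n\log n)\}^{1/2}.$$

For every $L$, this $h$ eventually satisfies the conditions of theorem 3.1, and $\bar T_n\le h^{-a}$. Since $h=n^{-o(1)}$, (2.8) gives $h^Ab_n\ge b_n^{1-\epsilon}$ for large $n$, uniformly over $\mathcal M_L$. □

### 3.3 Conclusion

The relative error is polynomially small in $n$ when $h$ is a small negative power of $n$. No attempt has been made to optimize the exponents $a$ and $A$.

## 4 Extreme quantiles beyond the record

In this section we change the dynamics at states that the sample does not visit, and measure the effect on the VaR.

### 4.1 Indistinguishable models

Fix $P\in\mathcal M_L$. From now on put

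$$R=b_n\log n,\qquad\chi(v)=\min\{1,\log_+(v/R)\}.$$

Let $m$ be a locally Lipschitz function on $[1,\infty)$ that equals $1$ on $[1,R]$. Assume that $|\log m(v)|$ and $|vm'(v)|$ are bounded independently of $n$. The *modification of $P$ by $m$* has coefficients $m(w(x))\mu(x)$ and $m(w(x))\sigma(x)$, and the same innovations.

The modification satisfies (A1) and (A2) with a constant independent of $n$. Its response function is $m^\alpha\lambda$. Given $X_1=x$, it multiplies $Y_1$ by $m(w(x))$. If $m\le1$, it therefore also satisfies (A3), with the same $V$.

**Lemma 4.1** *Let $Q_n\in\mathcal M_{L'}$ be modifications of $P$. The total variation distance between the laws of the sample under $P$ and $Q_n$ tends to zero.*

**Proof of lemma 4.1:** Start both recursions from the state $0$ at time $1-n$, with the same innovations. By lemma 2.3(a), the law of each resulting sample is exponentially close to its stationary version. The two paths agree unless the $P$-path exceeds $R$ in absolute value within $2n$ steps. By lemma 2.3(b) and (c), this has probability at most $Cn\bar G(R)\le C(\log n)^{-s}$. □

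### 4.2 Impossibility of consistent estimation

For long horizons, theorem 2.1 does not apply. We need to show that a large loss is not typically produced by one jump across the unobserved states. The next lemma bounds the cost of reaching $R$ earlier, which leaves time for a gradual climb beyond it.

**Lemma 4.2** *For every $\rho>0$ there is $C_\rho\ge1$ such that $H_{t+1}(R)\le C_\rho H_t(R)$ whenever $w(x)\le L$, $t\ge\rho\log R$ and $R$ is large enough.*

**Proof of lemma 4.2:** Take $j_0=\lfloor t/(d+1)\rfloor$ consecutive blocks of length $d+1$ in $\{1,\dots,t\}$. Call the block $\{i,\dots,i+d\}$ *regular* if $w_i/K\le|Y_j|\le Kw_i$ for all $j$ in it.

By (2.1), the conditional laws of $\log(|Y_j|/w_j)$ given the past are uniformly tight. Also $|Y_j|\le w_{j+1}\le w_j\vee|Y_j|$. So the conditional probability that a block is irregular is at most a number $\eta_K$ that tends to zero as $K\to\infty$.

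At least half of the blocks are irregular with probability at most $2^{j_0}\eta_K^{j_0/2}$. Fix $K$, depending on $\rho$, so large that this is at most $R^{-\alpha}$. By (2.1), $R^{-\alpha}\le CH_t(R)$.

Now consider one block, entered at the state $X_i=x'$ with $\tau_R\ge i$. Put $w=w(x')$ and

$$\Gamma=\{y:w/K\le|y|\le\min(Kw,R)\}.$$

While the successive values stay in $\Gamma$, the states have $w/K\le w_j\le Kw$. Hence (2.1) gives two bounds.

- On the event that all $d+1$ values lie in $\Gamma$, the state $X_{i+d+1}$ has a subdensity that is supported on $\Gamma^d$ and is at most $C_Kw^{-d}$.
- The state $X_{i+d}$ has a density of at least $c_Kw^{-d}$ on $\Gamma^d$. If it lies there, none of the $d$ new values has exceeded $R$ in absolute value.

The block can thus be shortened by one step at a bounded cost. By the Markov property,

$$P_x(\tau_R=t+1,\ \text{the block is regular})\le C_K'\,P_x(\tau_R=t).$$

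Averaging over the blocks gives

$$P_x(\tau_R=t+1,\ \text{more than half of the blocks are regular})\le2C_K'\,P_x(\tau_R=t).$$

Therefore $P_x(\tau_R=t+1)\le(2C_K'+C)H_t(R)$. □

**Proof of theorem 1.1(ii):** Choose $L$ with $P\in\mathcal M_L$ and $w(x)\le L$. Write $T=T_n$, $p=p_n$ and $u=VaR^P_T(p|x)$. In this proof, constants may also depend on $\epsilon$ and on constants already chosen.

Put $\epsilon_1=\epsilon/(2+2\epsilon)$. By (2.8) and the assumptions,

$$\log(u/(eR))\ge\epsilon_1\log u,\qquad\log u\ge c\log n,\qquad\log T=o(\log u).\tag{4.1}$$

We take for $Q=Q_n$ the modification of $P$ by $m=\delta^{\chi}$. The number $\delta\in(0,1)$ takes one of two fixed values, according to the horizon. All $Q_n$ therefore lie in one class $\mathcal M_{L'}$, and lemma 4.1 applies. It remains to bound the VaR under $Q$.

*Short horizons.* Take $\delta=1/2$. By (4.1), $\Lambda^Q(u)\le e^{-c_1}\Lambda(u)$ for some $c_1>0$. Fix $0<\zeta<c_1/(2\alpha+4)$ and put $u'=ue^{-\zeta T}$.

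By theorem 2.1, there is $\rho>0$ with the following property. If $T\le\rho\log u$, the terms $o(T)$ in (2.6), for $P$ at $u$ and for $Q$ at $u'$, are at most $\zeta T$ in absolute value. For such $T\ge2$,

$$Q_x(S_T>u')/p\le\exp\{(\alpha+2)\zeta T-c_1(T-1)\}<1 .$$

Hence $VaR^Q_T(p|x)\le ue^{-\zeta T}$.

*Long horizons: a lower bound under $P$.* Let $T>\rho\log u$, with $\rho$ as just fixed. Put $k=\lfloor\eta\log u\rfloor$, where $0<\eta<\min(\rho/4,\alpha)$. Lemma 4.2 gives

$$H_{T-k-1}(R)\ge C_{\rho/2}^{-k-1}H_T(R).$$

With conditional probability at least $c$, the overshoot at $\tau_R$ is at most $2$. From the resulting state, (2.5) and (4.1) show that $u$ is exceeded after $k+1$ further steps with probability at least $c(R/u)^\alpha(c\epsilon_1/\eta-C)_+^k$.

Fix $\eta$ so small that $c\epsilon_1/\eta-C\ge eC_{\rho/2}$. By lemma 2.1(b),

$$p\ge cT^{-C}H_T(u)\ge cT^{-C}u^{\eta}(R/u)^\alpha H_T(R).\tag{4.2}$$

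*Long horizons: an upper bound under $Q$.* Put $\beta=\alpha-\eta/4$. By (2.1), with a constant $C_3$ that does not depend on $\delta$,

$$E^Q[|Y_t|^\beta\mid X_t]\le C_3m(w_t)^\beta w_t^\beta\le C_3(eR)^\beta+C_3\delta^\beta\sum_{j=1}^d|Y_{t-j}|^\beta .$$

Fix $\delta$ with $C_3\delta^\beta\le1/(2d)$. Induction on $t$ gives $E^Q_{x'}|Y_t|^\beta\le Cw(x')^\beta$ for all $t$, whenever $w(x')\ge R$.

The two models agree up to and including time $\tau_R$, and the overshoot has a bounded moment of order $\beta$. The proof of lemma 2.1(a), with $\beta$ in place of $s$, therefore gives

$$Q_x(\tau_v\le T)\le CT(R/v)^\beta H_T(R),\qquad v\ge R.$$

Take $0<\zeta<\min(\epsilon_1,\eta/(4\alpha))$ and $v=u^{1-\zeta}/T$. By (4.1), $v\ge R$ for large $n$. Thus

$$Q_x(S_T>u^{1-\zeta})\le CT^{1+\alpha}u^{\eta/2}(R/u)^\alpha H_T(R).$$

By (4.2), this is at most $CT^Cu^{-\eta/2}p$, which is $o(p)$ by (4.1). Hence $VaR^Q_T(p|x)\le u^{1-\zeta}$. Since $\log u\ge c\log n$, the two cases give the assertion after $\zeta$ is decreased. □

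**Proof of corollary 1.1:** Use (2.5) with $k=\lfloor\eta\log u\rfloor$ and a small $\eta>0$. It gives $H_{k+1}(u)\ge cu^{\eta-\alpha}$ for large $u$. By lemma 2.3(c), $\kappa\le\alpha-\eta$.

We have $b_n=n^{1/\kappa+o(1)}$. For $T_n=o(\log n)$, (2.7) gives $VaR_{T_n}(p_n|x)=n^{\nu/\alpha+o(1)}$. Theorem 3.1(c) now gives the first row of the table, and theorem 1.1 gives the second.

Let $T_n\ge C_*\log n$ with $C_*$ large. By lemma 2.3(a) and (c),

$$\bar G(u)-n^{-3}\le H_{T_n}(u)\le CT_n\bar G(u).$$

By lemma 2.1(b), $P_x(S_{T_n}>n^{z/\kappa})=n^{-z+o(1)}$ for $0<z\le2$. Taking $z$ near $\nu$ when $\nu<1$, and $1<z<\min(\nu,2)$ when $\nu>1$, gives the third row. □

### 4.3 The exact error for short horizons

Beyond the record, accuracy has to come from prior information about $\lambda$. Fix $0<\lambda_-<\lambda_+$. Let $\mathcal M_L^*$ consist of the models in $\mathcal M_L$ with $\lambda_-\le\lambda(y)\le\lambda_+$ for $y\ge L$.

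Fix $x$ and $\nu>0$, and let $p=n^{-\nu}$ and $2\le T=o(\log n)$. With $v=p^{-1/\alpha}$, define for each model

$$\Lambda_n^\pm=\Lambda(v\wedge b_n)+\lambda_\pm\log_+(v/b_n),\qquad\Delta_n=\frac1{2\alpha}\log\frac{\Lambda_n^+}{\Lambda_n^-}.$$

**Theorem 4.1** *(a) There is an estimator $\widetilde{VaR}$, which uses $d$ and $\lambda_\pm$ but no other knowledge of the model, such that uniformly over each $\mathcal M^*_L$*

$$\frac1{T-1}\Big|\log\frac{\widetilde{VaR}}{VaR_T(p|x)}\Big|\le\Delta_n+o_P(1).$$

*(b) Let $P\in\mathcal M_L^*$. Suppose that $P$ remains in $\mathcal M$ when $\mu$ and $\sigma$ are multiplied by $(\lambda_+/\lambda_-)^{1/\alpha}$. Then there are $L'$ and modifications $Q_n^\pm\in\mathcal M^*_{L'}$ of $P$ with $\Delta_n(Q_n^\pm)=\Delta_n(P)+o(1)$, such that every positive estimator $\widetilde{VaR}$ and every $\epsilon>0$ satisfy*

$$\liminf_{n\to\infty}\ \max_{Q\in\{Q_n^+,Q_n^-\}}Q\Big(\frac1{T-1}\Big|\log\frac{\widetilde{VaR}}{VaR^Q_T(p|x)}\Big|\ge\Delta_n(Q)-\epsilon\Big)\ge\frac12 .$$

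**Proof of theorem 4.1:** (a) Use the estimator of section 3 with $1/h=\lceil\exp\sqrt{\log n}\,\rceil$. Put

$$\hat v=p^{-1/\hat\alpha},\qquad U=(\hat v\wedge M_n)\,e^{-(\log n)^{3/4}},\qquad\hat\Lambda^\pm=\frac{\hat P_x(S_2>U)}{\hat P_x(S_1>U)}+\lambda_\pm\log\frac{\hat v}U .$$

By lemma 3.1 and (2.9), $\log\hat v=\log v+o_P(1)$ and $\log U=\log(v\wedge b_n)+o_P(\log n)$. With probability tending to one, $U$ lies in the range of theorem 3.1(a).

By that result and (2.6), the ratio in $\hat\Lambda^\pm$ equals $\Lambda(U)(1+o_P(1))$. Since $\Lambda_n^\pm\asymp\log n$, it follows that $\hat\Lambda^\pm=\Lambda_n^\pm(1+o_P(1))$. Define

$$\widetilde{VaR}=\widehat{VaR}_1(p|x)\Big\{\frac{(\hat\Lambda^+\hat\Lambda^-)^{(T-1)/2}}{(T-1)!}\Big\}^{1/\hat\alpha},$$

and set it equal to $1$ if this is not a finite positive number.

The first factor has vanishing relative error by theorem 3.1(c). Replacing $\hat\alpha$ by $\alpha$ in the exponent changes the logarithm by $O_P(h^\gamma T\log\log n)=o_P(T)$. By (2.7),

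$$\log\frac{\widetilde{VaR}}{VaR_T(p|x)}=\frac{T-1}\alpha\log\frac{(\Lambda_n^+\Lambda_n^-)^{1/2}}{\Lambda(v)}+o_P(T).$$

As $\Lambda_n^-\le\Lambda(v)\le\Lambda_n^+$, part (a) follows.

(b) Let $Q_n^\pm$ be the modification of $P$ by

$$m_\pm(y)=(\lambda_\pm/\lambda(y))^{\chi(y)/\alpha}.$$

By (A1), $|y\lambda'(y)|\le C$ almost everywhere, so $m_\pm$ meets the requirements of section 4.1. Since $m_\pm\le(\lambda_+/\lambda_-)^{1/\alpha}$, both models inherit (A3) from the multiplied model in the hypothesis. Their response functions are $\lambda^{1-\chi}\lambda_\pm^{\chi}$. They therefore lie in one class $\mathcal M^*_{L'}$, and

$$\Lambda^{Q_n^\pm}(v)=\Lambda_n^\pm(P)+O(\log\log n).$$

By lemma 4.1, the laws of the sample under $P$, $Q_n^+$ and $Q_n^-$ are at total variation distance $o(1)$. Applying (2.9) to each shows that their values of $\log b_n$ differ by $O(\log\log n)$. Hence $\Delta_n(Q_n^\pm)=\Delta_n(P)+o(1)$.

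Finally, (2.7) gives

$$\log\frac{VaR_T^{Q_n^+}(p|x)}{VaR_T^{Q_n^-}(p|x)}=(T-1)(2\Delta_n(P)+o(1)).$$

The two events on which the normalized error is below $\Delta_n(Q_n^\pm)-\epsilon$ are thus eventually disjoint. Their probabilities under the respective models sum to at most $1+o(1)$. □

### 4.4 Conclusion

Suppose that $\lambda(y)\to\lambda_0$, that the stationary tail index is $\kappa$, and put $z=(\nu\kappa/\alpha-1)_+$. Under the conditions of theorem 4.1, the unavoidable logarithmic error per additional period converges to

$$\frac1{2\alpha}\log\frac{\lambda_0+z\lambda_+}{\lambda_0+z\lambda_-}.$$

It is zero down to the level $n^{-\alpha/\kappa}$ and positive at every smaller power of $n$.

## 5 Conditional expected shortfall

In this section we assume that (A3) holds with $s\ge1+1/L$, so that the returns have a finite mean. Write $q=VaR_T(p|x)$ and $\hat q=\widehat{VaR}_T(p|x)$. The $T$-period conditional expected shortfall and its estimator are

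$$ES=q+\frac1p\int_q^\infty P_x(S_T>u)\,du,\qquad\widehat{ES}=\hat q+\frac1p\int_{\hat q}^{\hat q/h}\hat P_x(S_T>u)\,du .$$

**Theorem 5.1** *Let $s\ge1+1/L$ and let $a$ be small enough. On the event of theorem 3.1, we have $|\widehat{ES}/ES-1|\le h^a$ for all $x$, $T$ and $p$ covered by its part (b).*

**Proof of theorem 5.1:** Put $\psi(z)=z+p^{-1}\int_z^\infty P_x(S_T>u)\,du$, so that $\psi(q)=ES\ge q$. Under $\hat P_x$ the sum $S_T$ has a density, so $\hat P_x(S_T>\hat q)=p$.

By theorem 3.1(a) and monotonicity, $\psi'(z)=1-P_x(S_T>z)/p$ is $O(h^{\gamma/3})$ between $q$ and $\hat q$. Hence $|\psi(\hat q)-ES|\le Ch^{\gamma/3}q$.

Theorem 3.1(a) applies on the whole range of integration of $\widehat{ES}$. By lemma 2.1, $P_x(S_T>u)\le CT^C(q/u)^sp$ for $u\ge q$. Therefore

$$|\widehat{ES}-\psi(\hat q)|\le h^{\gamma/3}\psi(\hat q)+CT^C\int_{q/(2h)}^\infty(q/u)^s\,du\le C\big(h^{\gamma/3}+h^{1/L-Ca}\big)ES .$$

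For small $a$, the two errors together are at most $h^aES$. □

### 5.1 Conclusion

When $s>1$, expected shortfall can be estimated over the same range as the VaR. The converse has been proved here for the VaR only. The extension of theorem 1.1 to latent-volatility models, such as the GQARCH model of [15], is not treated here.
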